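\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Lend}{{\vdash}}
\newcommand{\Rend}{{\dashv}}
\newcommand{\sep}{{\circ}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\td}{\mathsf{d}}
\newcommand{\ti}{\mathsf{i}}

\title{Linear Existential Rules with Transitivity:\\ Datalog Rewritings Exist but Cannot Be Computed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider conjunctive queries over ontologies made of constant-free linear rules and transitivity assertions. For atomic queries and for safe ontologies, an algorithm that computes Datalog rewritings was given in \cite{baget}. We show that a linear Datalog rewriting always exists, so the data complexity is always in NL. However, for one fixed ontology over a binary signature, no computable function bounds the size of Datalog rewritings. Other methods do not help. Every sound and complete reasoner needs, on some fixed ontology and query, more than primitive recursive time in the size of the data. Any given multiply recursive bound can be defeated in this way, and this is optimal. We also show that containment of such ontology-mediated queries is undecidable.
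\end{abstract}

\section{Introduction}

By \cite{baget}, transitivity can be added to linear rules at little cost if the query is atomic or the rules satisfy a syntactic safety condition. The condition holds, for instance, for single-head rules over a binary signature. In these cases the ontology and the query can be compiled into a Datalog program, and the data complexity is in NL. For the general case, Feier, Gogacz and Murlak \cite{fgm} obtain Ackermann-hardness by a reduction from lossy counter machines.

Their machine is encoded in the ontology. So one could still hope to pay the cost once, at compile time, and be left with a program that is fast on the data. We show that such a program always exists, and that no compiler can find it.

\paragraph{Setting.}
A \emph{linear rule} has the form $B(\bar x)\to\exists\bar z\,H(\bar x,\bar z)$, where $B$ is an atom and $H$ is a conjunction of atoms. An \emph{ontology} is a finite set of linear rules and of assertions that certain binary predicates are transitive. Predicates have positive arity. Rules and queries may repeat variables but contain no constants.

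An \emph{ontology-mediated query} (OMQ) is a pair $Q=(\T,q)$ of an ontology and a conjunctive query $q(\bar x)$. A tuple $\bar a$ from a database $D$ is a \emph{certain answer} if $D,\T\models q(\bar a)$, over all models, finite or infinite. A \emph{rewriting} of $Q$ is a query that returns exactly the certain answers on every database. An OMQ is \emph{contained} in another if, on every database, each certain answer to the first is a certain answer to the second. For a word $w$ of binary predicates, the \emph{path query} $q_w(x,y)$ asks for a path labelled $w$ from $x$ to $y$.

A \emph{reasoner} is an algorithm with input $(Q,D,\bar a)$. It is \emph{sound} if it accepts only certain answers, and \emph{complete} if it accepts all of them. Multiply recursive functions are recalled in Section~\ref{sec:lower}. They include all primitive recursive functions and the Ackermann function.

\paragraph{Results.}

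\begin{theorem}\label{thm:exist}
Every OMQ has a rewriting in linear Datalog. In particular, its data complexity is in NL.
\end{theorem}

\begin{theorem}\label{thm:size}
There is an ontology $\T$ with the following property. For no computable function $f$ does every OMQ $(\T,q)$, with $q$ a path query, have a Datalog rewriting of length at most $f(|q|)$. Hence no algorithm computes Datalog rewritings for $\T$.

The same holds, with a suitable $\T$, for every query language that can be evaluated in time multiply recursive in the size of the query and the data.
\end{theorem}

\begin{theorem}\label{thm:time}
\textup{(a)} For every multiply recursive function $g$ there is an ontology $\T$ with the following property. For every sound reasoner there is a path query $q$ such that, on infinitely many databases $D$ of growing size, the reasoner fails to accept some certain answer to $(\T,q)$ within $g(|D|)$ steps.

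\textup{(b)} There is a sound, complete and terminating reasoner whose running time on each fixed OMQ is bounded by a multiply recursive function of $|D|$.
\end{theorem}

\begin{theorem}\label{thm:cont}
Containment of OMQs is $\Pi^0_1$-complete. It is undecidable already for path queries over two fixed ontologies.
\end{theorem}

Thus each OMQ has its own polynomial-time algorithm, but no single algorithm is polynomial, or even primitive recursive, on each OMQ. This needs no assumption from complexity theory.

The hard ontologies use a binary signature. They can be replaced by single-head inclusion dependencies of arity at most three, with transitivity. In Theorems \ref{thm:size} and \ref{thm:time}(a) one can also fix a query with two atoms and let the ontology vary. By \cite{baget}, rewritings become computable if we go down to one query atom, or to single-head rules of arity two.

\paragraph{Earlier work.}
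A rewriting into a union of conjunctive queries can be computed whenever it exists \cite{konig}. Carral, Larroque and Thomazo \cite{carral} showed that this fails for Datalog. Their result concerns the semantic class of all Datalog-expressible rule queries, for which entailment itself is undecidable. Here the class is syntactic and entailment is decidable. Containment for linear rules without transitivity is decidable \cite{barcelo}.

From \cite{fgm} we take the idea of reading rules backwards as a lossy machine, with transitivity acting as duplication. Reachability sets of lossy channel systems are regular \cite{cece} but not computable \cite{mayr}, and our growing tape follows the budget technique of \cite{mayr}. This alone would not exclude rewritings into a language as strong as Datalog. We combine it with a lossy computation of the inverse of a fast-growing function, adapted from \cite{chambart,karandikar}, and with a diagonal argument in the spirit of \cite{blum}. The upper bounds use the subword order, as is usual for lossy systems \cite{abdulla,cece}.

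\section{The lower bound}\label{sec:lower}

We use the fast-growing functions with the conventions of \cite[Section 2.2]{schmitz}:
\[
F_0(n)=n+1,\qquad F_{\alpha+1}(n)=F_\alpha^{\,n+1}(n),\qquad
F_{\gamma+\omega^{j+1}}(n)=F_{\gamma+\omega^{j}\cdot(n+1)}(n),
\]
where all exponents in the Cantor normal form of $\gamma$ exceed $j$. A function is \emph{multiply recursive} if it is computable in time $F_\alpha^{\,c}$ for some $\alpha<\omega^\omega$ and some number $c$ of iterations.

Fix $k\ge1$ and put $F=F_{\omega^k}$. Call a function \emph{moderate} if it is bounded by some $F_\alpha^{\,c}$ with $\alpha<\omega^k$. Moderate functions include the primitive recursive ones and are closed under sums, products and composition. Each of them is eventually smaller than $F$ \cite[Section 2.2.3]{schmitz}.

Fix a standard enumeration of Turing machines in which every machine has infinitely many indices $e\ge1$. Let $U$ be a deterministic machine with one right-infinite tape that, on input $e$, simulates machine number $e$ on input $e$. It simulates $t$ steps in time polynomial in $e+t$. The input is given by marking the first $e$ cells of a blank tape, and $U$ never changes the marks. We let $U$ count the simulated steps, so if it does not halt then it visits every cell.

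For a word $w$, let $D_w$ be the database consisting of one directed path labelled $w$. We write $D_w\models Q$ if the pair of its endpoints is a certain answer to $Q$. All our lower bounds come from the following construction.

\begin{proposition}\label{prop:main}
There are OMQs $Q_e$ over a binary signature and path databases $D_{e,m}$, for $e\ge1$ and $m\ge0$, computable in time polynomial in $e+m$, such that:
\begin{enumerate}
\item[\textup{(i)}] if $U$ does not halt on $e$, then $D_{e,m}\models Q_e$ for all $m$;
\item[\textup{(ii)}] if $n\ge1$ and $D_{e,2n}\models Q_e$, then $U$ makes at least $F(n)-2$ steps on $e$.
\end{enumerate}
The size of $D_{e,m}$ is $\Theta(e+m)$, and all queries are path queries. One can arrange that all $Q_e$ have the same ontology, or that all have the same query with two atoms.
\end{proposition}

\subsection{Rules as word rewriting}

Take a finite alphabet and a finite set of \emph{contractions} $u\Rightarrow c$, where $u$ is a nonempty word and $c$ is a letter. We also allow the \emph{duplication} $c\Rightarrow cc$ of any letter. Both may be applied anywhere inside a word.

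The associated ontology $\T$ has one transitive binary predicate for each letter. For each contraction $c_1\dots c_n\Rightarrow c$ it has the rule
\begin{equation}\label{eq:rule}
c(x_0,x_n)\longrightarrow\exists x_1,\dots,x_{n-1}\;\;c_1(x_0,x_1)\wedge\dots\wedge c_n(x_{n-1},x_n).
\end{equation}

\begin{lemma}\label{lem:words}
For nonempty words $w,w'$ we have $D_{w'}\models(\T,q_w)$ iff $w\Rightarrow^*w'$.
\end{lemma}

\begin{proof}
This is the usual argument for word constraints, see \cite{grahne}. Suppose that $w\Rightarrow w'$ in one step. In a model of $\T$, the ends of a $w'$-path are joined by a $w$-path, by \eqref{eq:rule} or by transitivity. This gives one direction.

For the other, consider the structure on the set of all words in which $c(X,Y)$ holds iff $Xc\Rightarrow^*Y$. If $c(X,Y)$ and $c(Y,Z)$, then $Xc\Rightarrow Xcc\Rightarrow^*Yc\Rightarrow^*Z$, so $c$ is transitive. Rule \eqref{eq:rule} holds with the witnesses $x_i=x_0c_1\dots c_i$. The prefixes of $w'$ form a $w'$-path from $\varepsilon$ to $w'$. If $D_{w'}\models(\T,q_w)$, there is also a $w$-path from $\varepsilon$ to $w'$. Induction along it gives $w\Rightarrow^*w'$.
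\end{proof}

\subsection{Two lossy stacks}

A \emph{stack machine} has finitely many states, a stack alphabet $\Delta$ disjoint from them, and two stacks $L$ and $R$. A configuration is a word $u\,p\,v$, where $p$ is a state and $u,v\in\Delta^*$ are the stacks, with their tops next to $p$. An instruction changes the state and either pushes a given letter, pops a given letter, or tests that a stack is empty. In a \emph{lossy} run, stack letters may also disappear at any time. A run is \emph{clean} if nothing is lost and no configuration contains two equal adjacent letters.

We represent a configuration $\gamma$ by the word $\Lend\gamma\Rend$. Every push instruction $\tau$ is also a letter, and serves as an intermediate state. An instruction from $p$ to $p'$ gives the following contractions, for all $l\in\Delta\cup\{\Lend\}$ and $r\in\Delta\cup\{\Rend\}$:
\begin{align*}
\text{pop $c$ from $L$:}\quad& l\,c\,p\,r\Rightarrow p' \quad\text{if } l\ne c,\\
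\text{pop $c$ from $R$:}\quad& l\,p\,c\,r\Rightarrow p' \quad\text{if } r\ne c,\\
\text{$L$ is empty:}\quad& \Lend\,p\,r\Rightarrow p',\\
\text{$R$ is empty:}\quad& l\,p\,\Rend\Rightarrow p',\\
\text{$\tau$ pushes $c$ on $L$:}\quad& l\,p\,r\Rightarrow\tau,\qquad l\,\tau\Rightarrow c,\qquad l\,\tau\,r\Rightarrow p',\\
\text{$\tau$ pushes $c$ on $R$:}\quad& l\,p\,r\Rightarrow\tau,\qquad \tau\,r\Rightarrow c,\qquad l\,\tau\,r\Rightarrow p'.
\end{align*}

\begin{lemma}\label{lem:stacks}
Let $\gamma,\gamma'$ be configurations without equal adjacent letters. A clean run from $\gamma$ to $\gamma'$ yields $\Lend\gamma\Rend\Rightarrow^*\Lend\gamma'\Rend$. Such a derivation, in turn, yields a lossy run from $\gamma$ to $\gamma'$.

If $\gamma=p_0$ has empty stacks, both claims remain true when we add the contraction $\Lend\Rend\Rightarrow p_0$ and start the derivation from $\Lend\Rend$.
\end{lemma}

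\begin{proof}
First, take a clean run. For a pop or a test, we duplicate the two outer letters of the left-hand side and then contract. The side conditions hold because the run is clean. A push on $L$ is done in the same way in three stages:
\[
l\,p\,r\Rightarrow^*l\,\tau\,r\Rightarrow^*l\,c\,\tau\,r\Rightarrow^*l\,c\,p'\,r .
\]
A push on $R$ is symmetric. The extra contraction gives $\Lend\Rend\Rightarrow^*\Lend p_0\Rend$.

Second, take a derivation. A \emph{frame} is a word $\Lend upv\Rend$ such that $upv$ is reachable from $\gamma$ by a lossy run. If $\tau$ starts in this state $p$ and pushes $c$, then $\Lend uc\,\tau v\Rend$ or $\Lend u\,\tau cv\Rend$, according to the stack, is also a frame. A word is \emph{covered} by $c_1\dots c_n$ if it lies in $c_1^*\dots c_n^*$.

We show that every derived word is covered by a frame. This holds initially and is preserved by duplication. By symmetry it is enough to check the contractions for $L$ and the extra one. Note that a frame contains exactly one state or instruction letter.

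\emph{Case 1:} $w_1\,lcpr\,w_2\Rightarrow w_1p'w_2$, with frame $\Lend upv\Rend$. Write $u=u_1cu_2$, where this $c$ covers the displayed one. As $l\neq c$, the word $w_1l$ is covered by $\Lend u_1$. The machine can lose $u_2$ and pop $c$. So $\Lend u_1p'v\Rend$ is a frame, and it covers the result.

\emph{Case 2:} $w_1\,\Lend pr\,w_2\Rightarrow w_1p'w_2$, with frame $\Lend upv\Rend$. Then $w_1\in\Lend^*$. The machine can lose $u$ and pass the test, and $\Lend p'v\Rend$ covers the result.

\emph{Case 3:} $lpr\Rightarrow\tau$ or $l\tau r\Rightarrow p'$. The letters $l$ and $r$ ensure that the word has no other copy of the middle letter. We pass from the frame $\Lend upv\Rend$ to $\Lend uc\,\tau v\Rend$, or from the latter to $\Lend uc\,p'v\Rend$.

\emph{Case 4:} $w_1\,l\tau\,w_2\Rightarrow w_1cw_2$, with frame $\Lend uc\,\tau v\Rend$. Here $w_1$ is covered by $\Lend uc$, hence so is $w_1c$. The word $w_2$ is covered by $\tau v\Rend$. We keep the frame.

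\emph{Case 5:} $w_1\Lend\Rend w_2\Rightarrow w_1p_0w_2$. Then $w_1\in\Lend^*$ and $w_2\in\Rend^*$, so $\Lend p_0\Rend$ covers the result.

Finally, $\Lend\gamma'\Rend$ has no equal adjacent letters, so it is a (scattered) subword of its frame. The two have the same state, so $\gamma'$ is reached by further losses.
\end{proof}

It is easier to program with finite transducers. Let $\to$ be a rational relation on words. An \emph{exact run} is a sequence of $\to$-steps. A \emph{lossy run} may also pass from a word to any subword. Take a new separator $\sep$, and for $w=c_1\dots c_n$ put $\widehat w=\sep c_1\dots\sep c_n$.

\begin{lemma}\label{lem:trans}
For every rational relation there is a stack machine with a state $\iota$ such that the following holds. An exact run from $w$ to $w'$ yields a clean run from $\iota\widehat w$ to $\iota\widehat{w'}$. A lossy run from $\iota\widehat w$ to $\iota\widehat{w'}$ yields a lossy run from $w$ to $w'$.
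\end{lemma}

\begin{proof}
Take a transducer in which each transition reads or writes one letter, and whose initial state $\iota$ has no incoming transitions. The machine reads from $R$ and writes on $L$. It pushes $\sep$ after each letter and pops $\sep$ before each letter. In a final state it may test that $R$ is empty. It then moves letters from $L$ to $R$ one by one, tests that $L$ is empty, and returns to $\iota$. This simulates exact runs cleanly.

Consider two consecutive entries to $\iota$ in a lossy run, and ignore separators. Let $v$ and $v'$ be the contents of $R$ at these moments. The letters read in between form a subword $v_1$ of $v$. The letters written form a word $v_2$ with $v_1\to v_2$, and $v'$ is a subword of $v_2$.
\end{proof}

\subsection{The program}

The program has two phases. The first builds a tape, which can be long only if $U$ runs for a long time. The second turns this tape into a far shorter word. Losses will not help in either phase.

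In the first phase, words are configurations of $U$ on finitely many cells. There is one letter per cell, recording its content, its mark, and the state if the head is there. Let $C_{e,S}$ be the initial configuration for input $e$ on $S\ge e$ cells. The second phase uses new letters: $\ti$, $\tb$, the \emph{token} $\ta$, and the \emph{digits} $\td_0,\dots,\td_{k-1}$. The relation $\to$ consists of the following steps.
\begin{enumerate}
\item[(R1)] Make one move of $U$ that stays within the present cells.
\item[(R2)] If the head is on the last cell, blank all cells, keeping the marks. Put the head on the first cell in the initial state, and append one unmarked blank cell.
\item[(R3)] Replace $e$ marked cells followed by $t$ unmarked cells with $\ti^e\,\tb^t\,u$.
\item[(R4)] $\ti^e\,w\,\tb\,w'\;\to\;\ti^e\,\ta\,w\,w'$.
\item[(R5)] $\ti^e\,u\,\ta^{2m}\,\td_0\,v\;\to\;\ti^e\,u\,\tb^{m-1}\,\td_0\,\ta\,v$.
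\item[(R6)] $\ti^e\,u\,\td_{j-1}^{2m}\,\ta\,\td_j\,v\;\to\;\ti^e\,u\,\tb^{m-1}\,\td_j\,\ta\,v$, for $1\le j<k$.
\end{enumerate}
Here $e,t\ge0$ and $m\ge1$ are arbitrary. The word $u$ consists of digits, $v$ of digits and tokens, and $w,w'$ of digits, tokens and letters $\tb$. Each step is done by a finite transducer in one pass. So $\to$ is a single rational relation, which depends only on $U$ and $k$. Its target words are
\[
W_{e,m}=\ti^e\,\td_{k-1}^{\,m}\,\ta .
\]

\begin{lemma}\label{lem:complete}
If $U$ does not halt on $e$, then for every $m$ there is an exact run from $C_{e,e}$ to $W_{e,m}$.
\end{lemma}

\begin{proof}
Since $U$ visits every cell, (R1) and (R2) lead from $C_{e,S}$ to $C_{e,S+1}$. By (R3) we reach every word $\ti^e\tb^tu$ with $u$ a word of digits.

We show that $\ti^ew$ is reachable for every word $w$ of digits and tokens. If the digits to the left of a token are $\td_{j_1},\dots,\td_{j_n}$, in this order, its \emph{level} is the ordinal sum $\omega^{j_1}+\dots+\omega^{j_n}$. We use induction on the multiset of levels in $w$, under the well-founded multiset order.

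If $w=\ta^tu$ with $u$ a word of digits, apply (R4) $t$ times to $\ti^e\tb^tu$. Otherwise $w=\ta^tu\,\td_j\ta\,v$, with $u$ a word of digits. Put
\[
w'=u\,\ta^{2t+2}\,\td_0\,v\quad\text{if }j=0,\qquad\qquad
w'=u\,\td_{j-1}^{2t+2}\,\ta\,\td_j\,v\quad\text{if }j>0 .
\]
One step (R5) or (R6), followed by $t$ steps (R4), leads from $\ti^ew'$ to $\ti^ew$. The tokens in $v$ have the same levels in both words, because $\omega^{j-1}\cdot(2t+2)+\omega^j=\omega^j$ for $j>0$. The other tokens of $w'$ have a smaller level than the token after $u\,\td_j$ in $w$. So the induction hypothesis applies to $w'$.
\end{proof}

For the opposite direction we give each word of the second phase a value that never increases. Consider the class of nondecreasing functions $f$ on the positive integers with $f(n)>n$ for all $n$. Define operators
\[
(O_0f)(n)=f^{\,n+1}(n),\qquad (O_{j+1}f)(n)=(O_j^{\,n+1}f)(n).
\]
Each $O_j$ preserves this class, is monotone for the pointwise order, and satisfies
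\begin{equation}\label{eq:shift}
(O_jf)(n)\ge f(n+1).
\end{equation}
For $j=0$ the first two claims are clear, and $f^{\,n+1}(n)\ge f(f(n))\ge f(n+1)$. Assume all three for $j$. Then $O_{j+1}$ is monotone, and $(O_j^{\,n+1}f)(n)\ge f(2n+1)$ gives \eqref{eq:shift}. Moreover $(O_j^{\,n+2}f)(n+1)\ge(O_j^{\,n+1}f)(n)$, so $O_{j+1}f$ is nondecreasing.

From $f^{\,m-1}(1)\ge m$, and from $m-1$ uses of \eqref{eq:shift}, we get
\begin{equation}\label{eq:half}
f^{\,2m}(1)\ge(O_0f)(m),\qquad (O_j^{\,2m}f)(1)\ge(O_{j+1}f)(m).
\end{equation}
By induction on $j$, we have $O_jF_\gamma=F_{\gamma+\omega^j}$ whenever all exponents of $\gamma$ are at least $j$. In particular $O_kF_0=F$.

For a word $u$ of digits, define $f_u$ by $f_\varepsilon=F_0$ and $f_{u\td_j}=O_jf_u$. The operators are monotone and $O_jf\ge f$. Hence $f_{u'}\le f_u$ whenever $u'$ is a subword of $u$.

Suppose that $w$ has $t$ letters $\tb$ and $n$ tokens. Let $u_i$ be the word formed by all digits to the left of the $i$-th token. The \emph{value} of $w$ is
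\[
f_{u_n}(\cdots f_{u_1}(t+1)\cdots).
\]

\begin{lemma}\label{lem:sound}
If $e,n\ge1$ and there is a lossy run from $C_{e,e}$ to $W_{e,2n}$, then $U$ makes at least $F(n)-2$ steps on $e$.
\end{lemma}

\begin{proof}
Suppose that $U$ halts on $e$ after $t$ steps. No step increases the total number of marked cells and letters $\ti$. The run ends with $e$ of them, so none is ever lost.

Cut the first phase into rounds at the steps (R2). Every round starts from some $C_{e,S}$. Consider a round that ends with (R2). If a letter was lost in it, the next round starts with at most $S$ cells. If nothing was lost, then $U$ really visits cell $S$, so $S\le t+1$, and the next round starts with $S+1$ cells. Thus there are never more than $\max(e,t+2)$ cells, and at most $t+1$ of them are unmarked. So the second phase starts with value at most $t+2$.

A loss does not increase the value. It lowers the argument, removes one of the functions $f_{u_i}$, or replaces some $u_i$ by subwords. Step (R4) preserves the value.

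Before (R5) or (R6), the tokens to the left of $v$ compute $f_u^{\,2m}(1)$ or $(O_{j-1}^{\,2m}f_u)(1)$, respectively. Afterwards they compute $(O_0f_u)(m)$ or $(O_jf_u)(m)$, which is no larger by \eqref{eq:half}. For each token in $v$, the word $u_i$ is replaced by a subword. So these steps do not increase the value either.

By \eqref{eq:half}, the value of $W_{e,2n}$ is $(O_{k-1}^{\,2n}F_0)(1)\ge F(n)$. Hence $F(n)\le t+2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take the stack machine of Lemma~\ref{lem:trans} for (R1)--(R6), and let $\T$ be the ontology of its contractions. Let $Q_e$ consist of $\T$ and the path query of the word $\Lend\,\iota\,\widehat{C_{e,e}}\,\Rend$. Let $D_{e,m}$ be the path database of $\Lend\,\iota\,\widehat{W_{e,m}}\,\Rend$.

By Lemmas \ref{lem:words}--\ref{lem:trans}, an exact run from $C_{e,e}$ to $W_{e,m}$ implies $D_{e,m}\models Q_e$, and this implies a lossy run between the same words. Now (i) and (ii) follow from Lemmas \ref{lem:complete} and \ref{lem:sound}.

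To fix the query instead, add a chain of push instructions that leads from a new state $p_0$ with empty stacks to $\iota\,\widehat{C_{e,e}}$. Add the contraction $\Lend\Rend\Rightarrow p_0$ and use the path query of $\Lend\Rend$. Losses along the chain can be postponed to its end. So the last part of Lemma~\ref{lem:stacks} gives the same two implications.
\end{proof}

With new binary predicates, every rule \eqref{eq:rule} splits into rules of the form $c(x,y)\to\exists z\,c_1(x,z)\wedge c_2(z,y)$. Each of these can be replaced by
\[
c(x,y)\to\exists z\,P(x,z,y),\qquad P(x,z,y)\to c_1(x,z),\qquad P(x,z,y)\to c_2(z,y),
\]
with $P$ new. Certain answers on databases over the old predicates do not change. This gives the version for inclusion dependencies of arity at most three.

\subsection{Diagonalisation}

A sound algorithm that accepts $D_{e,2n}$ guarantees that $U$ runs on $e$ for about $F(n)$ steps. If it accepts quickly, machine number $e$ can observe this and halt too early.

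\begin{proof}[Proof of Theorem~\ref{thm:time}(a)]
Choose $k$ such that $g$ is moderate and computable in moderate time. Let $A$ be a sound reasoner. Define a machine $M$ as follows. On input $e$ it goes through $n=e,e+1,\dots$. At stage $n$ it runs $A$ on $Q_e$, the database $D_{e,2n}$ and its endpoints for $g(|D_{e,2n}|)$ steps. It halts if $A$ accepts.

Suppose that $e$ is an index of $M$ and that $M$ halts on $e$ at stage $n$. Since $e\le n$, the machine $U$ then halts on $e$ within $h(n)$ steps, for a moderate function $h$ that does not depend on $e$. Choose an index $e$ of $M$ so large that $h(n)<F(n)-2$ for all $n\ge e$.

If $M$ halted on this $e$ at stage $n$, soundness would give $D_{e,2n}\models Q_e$, contradicting (ii). So $M$ does not halt on $e$. By (i), $D_{e,2n}\models Q_e$ for all $n$. Yet for no $n\ge e$ does $A$ accept within $g(|D_{e,2n}|)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
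Choose $k$ such that the target language can be evaluated in moderate time. For Datalog, $k=1$ is enough. We view queries as strings over a fixed alphabet, and ill-formed strings return nothing. A computable bound in terms of $|Q_e|$ gives one in terms of $e$. So suppose that $f$ is computable and that each $Q_e$ has a rewriting of length at most $f(e)$.

On input $e$, a machine $M$ lists all strings of length at most $f(e)$. Then it repeats the following.
\begin{enumerate}
\item Let $n$ be $e$ plus the number of steps made so far.
\item Evaluate all listed queries on $D_{e,2n}$. If all of them return the pair of endpoints, halt.
\item Otherwise, search for a first-order proof of $D_{e,2n}\models Q_e$. When one is found, remove from the list the queries that did not return this pair.
\end{enumerate}
A rewriting of $Q_e$ is never removed. In step 2 the list has total length at most $n$. So if $e$ is an index of $M$, and $M$ halts on $e$ with the value $n$, then $U$ halts within $h(n)$ steps. Here $h$ is again moderate and independent of $e$, since the time spent on $f$ and on earlier searches is included in $n$. Choose an index $e$ of $M$ with $h(n)<F(n)-2$ for all $n\ge e$.

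Suppose that $M$ does not halt on $e$. By (i), every search in step 3 succeeds. So there are infinitely many iterations, each of which shortens a finite list. This is impossible.

Suppose that $M$ halts on $e$. Then a rewriting of $Q_e$ has returned the endpoints of $D_{e,2n}$, so $D_{e,2n}\models Q_e$. This contradicts (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Take $k=1$ and the OMQs $Q_e$ with a fixed ontology. Let $\T'$ consist of the rule $\sep(x,y)\to\td_0(x,y)$ and the transitivity of $\td_0$. Let $Q'_e$ consist of $\T'$ and the path query of $\Lend\,\iota\,\widehat{W_{e,1}}\,\Rend$. On any database, its certain answers are the pairs joined by a path with a label
\[
\Lend\,\iota\,(\sep\ti)^e\,\sep\,w\,\sep\,\ta\,\Rend,\qquad w\in\{\sep,\td_0\}^+ .
\]
Each such label arises by duplications from the label of some $D_{e,m}$. If $U$ does not halt on $e$, then (i) and Lemma~\ref{lem:words} show that $Q'_e$ is contained in $Q_e$. If $U$ halts, then by (ii) the database $D_{e,2n}$ is a counterexample for large $n$. This proves $\Pi^0_1$-hardness. Counterexamples can be enumerated by Theorem~\ref{thm:time}(b), proved below.
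\end{proof}

\section{The upper bound}

Fix an OMQ $(\T,q)$. Let $q$ have $r\ge1$ atoms and $s$ argument positions in total. We ignore facts whose predicates do not occur in the OMQ.

For a database $J$, let $J^+$ be the result of one round of the chase. For every linear rule and every fact of $J$ that matches its body, we add a copy of the head with fresh elements. For every transitive $T$ and all facts $T(a,b),T(b,c)$ of $J$, we add $T(a,c)$. Let $J^n$ be the result of $n$ rounds. As usual, $\bar a$ is a certain answer over $J$ iff $J^n\models q(\bar a)$ for some $n$.

We will pull a match of $q$ back through the chase. The query grows in the process, but only along a bounded number of paths, and these paths can be shortened at will.

A \emph{link} is a formula $\ell(x,y)=\exists\bar z\,\alpha$, where the atom $\alpha$ contains the two distinct variables $x,y$, and $\bar z$ lists its other variables. Up to renaming there are finitely many links. For a word $u=\ell_1\dots\ell_n$ of links, the \emph{wire} $[u](x,y)$ says that there are elements $x=x_0,\dots,x_n=y$ such that, for each $i$, either $x_{i-1}=x_i$ or $\ell_i(x_{i-1},x_i)$. In other words, some subword of $u$ labels a path from $x$ to $y$. Deleting letters from $u$ makes the wire logically stronger.

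A \emph{pattern} is an existentially quantified conjunction of at most $28s$ atoms and at most $28s$ wires. It has a tuple of answer variables as long as that of $q$, possibly with repetitions. Its \emph{skeleton} is what remains when we forget the words on the wires. Up to renaming there are finitely many skeletons.

\begin{proposition}\label{prop:pattern}
Suppose that $\bar a$ lies in $J$ and $J^n\models q(\bar a)$. Then there is a pattern $\varphi$ with $J\models\varphi(\bar a)$ such that $K\models\varphi(\bar b)$ implies $K^n\models q(\bar b)$, for all databases $K$ and tuples $\bar b$.
\end{proposition}

\subsection{Pulling a match back}

A \emph{net} is a finite multiset of atoms, with a tuple of answer variables and nonempty subsets $S_1,\dots,S_r$ of the atoms. The set $S_i$ will hold the descendants of the $i$-th atom of $q$. An atom is \emph{collapsed} under an assignment if all its variables get the same value. A \emph{match} makes all atoms true. A \emph{weak match} makes every atom true or collapsed, and makes some atom of each $S_i$ true. The query $q$ is a net with singleton sets $S_i$, so its weak matches are matches.

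The \emph{graph} of a net is the simple bipartite graph that joins each atom to its variables. Its \emph{cycle space} consists of the edge sets in which all degrees are even, with addition modulo 2. A net is \emph{thin} if this space is spanned by elements $Y_1,\dots,Y_s,Z_1,\dots,Z_r$, where each edge of $Z_i$ is incident to an atom of $S_i$. The graph of $q$ has at most $s$ edges, so $q$ is thin, with all $Z_i$ empty.

A \emph{fold} identifies two vertices that have a common neighbour, and merges parallel edges. It induces a linear map of cycle spaces, and this map is onto (compare \cite{stallings}). Indeed, lift an element of the new cycle space edge by edge. Only the two identified vertices can get odd degree, and then both do. In that case add their two edges to the common neighbour, which cancel in the image.

\begin{lemma}\label{lem:step}
Suppose that a thin net $\nu$ has a match in $J^+$ whose answer tuple $\bar a$ lies in $J$. Then some thin net $\nu'$ has a match in $J$ with answer tuple $\bar a$ and satisfies the following. Every weak match of $\nu'$ in a database $K$ yields a weak match of $\nu$ in $K^+$ with the same answer tuple.
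\end{lemma}

\begin{proof}
Call an atom \emph{new} if the match sends it outside $J$. For every fact of $J^+\setminus J$, fix one rule application that produced it. We eliminate the new atoms, starting with those that come from transitivity. A replacement joins every $S_i$ that contained an atom it replaces. Replacements are matched in $J$, so they are never replaced again.

\emph{Case 1:} a new atom $T(x,y)$, with distinct variables $x,y$, comes from transitivity. Replace it by $T(x,z)$ and $T(z,y)$, where $z$ is fresh and is matched to the middle element. This only subdivides the graph, so the net stays thin.

\emph{Case 2:} a new atom $\alpha=T(x,x)$ comes from transitivity. It is a leaf of the graph. If no $S_i$ equals $\{\alpha\}$, delete it. Otherwise take $i$ with $S_i=\{\alpha\}$. Then $Z_i$ is empty, since a leaf lies on no cycle. Replace $\alpha$ by $T(x,z)$ and $T(z,x)$ as before. This attaches one cycle of length four, which we take as the new $Z_i$.

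\emph{Case 3:} a new atom comes from a linear rule applied to a fact $\beta\in J$. Call a variable \emph{inner} if it is matched to a fresh element of this application. Inner variables are not answer variables, and they occur only in new atoms that come from the same application. Let $X$ be the set of atoms connected to the given one through inner variables.

Identify those variables of $X$ that have the same image. Each variable of $X$ that is not inner is matched to an element of $\beta$. Replace $X$ by a copy of $\beta$ that uses these variables for their images, and fresh variables for the other elements of $\beta$.

In the graph, we merge $X$ into one vertex by folds, and identify the variables by further folds. Then we remove the inner variables, which are now leaves, and add some new leaves. The images of the $Y_j$ and $Z_i$ show that the net stays thin.

\medskip
Let $\nu'$ be the final net, and take a weak match of it in $K$. We undo the operations in reverse order, giving identified variables the same value.

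In Case 3, suppose that the copy of $\beta$ is true in $K$. Then the same rule applies to its image. Sending the inner variables to the corresponding fresh elements makes all of $X$ true in $K^+$. Otherwise the copy is collapsed. Giving its common value to the inner variables collapses all of $X$.

In Cases 1 and 2, suppose that one of the two replacements is true in $K$. The other is true in $K$ or collapsed, so the original atom is true in $K^+$. If neither is true, both are collapsed, and so is the original atom. A deleted atom $T(x,x)$ is collapsed under every assignment.

So every atom of $\nu$ is true or collapsed, and an atom is true whenever one of its replacements is true in $K$. Hence each $S_i$ contains a true atom.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pattern}]
Apply Lemma~\ref{lem:step} $n$ times, starting from $q$. We get a thin net $\nu$ with a match in $J$, such that its weak matches in $K$ yield matches of $q$ in $K^n$. Pick one atom from each $S_i$ and call it an \emph{anchor}.

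Repeatedly delete any atom that is not an anchor and shares at most one variable with the other atoms and the answer tuple. Then call a variable \emph{private} if it occurs in only one atom and is not an answer variable. Let $G$ be the graph of the remaining atoms and the answer variables, without the private variables. A vertex of $G$ is \emph{special} if it is an anchor, an answer variable, or has degree at least three. All other vertices have degree exactly two. Delete the components that have no special vertex.

The cycle space of $G$ has dimension at most $s+r\le2s$. So $\sum_v(\deg v-2)\le4s$. There are at most $2s$ anchors and answer variables, and only they can contribute negative terms, each at least $-2$. The terms with $\deg v\ge3$ therefore sum to at most $8s$. Hence there are at most $10s$ special vertices, and their total degree is at most $24s+4s=28s$.

Each atom that is not special defines a link between its two neighbours in $G$. These links form paths whose ends are special variables or variables of special atoms, and whose internal variables occur nowhere else. Each path end is either at a special variable, or at a variable of degree two whose other edge goes to a special atom. So different ends account for different edges at special vertices, and there are at most $28s$ paths.

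Let $\varphi$ consist of the special atoms and one wire for each path. It is a pattern, and $J\models\varphi(\bar a)$.

Suppose that $K\models\varphi(\bar b)$. All anchors are true. Each link on a wire is true or has equal ends, so we can assign its private variables to make its atom true or collapsed. Collapse each deleted component to any element. Finally, restore the deleted atoms in reverse order and collapse each of them. This is possible because at most one of its variables already has a value. We obtain a weak match of $\nu$ in $K$, so $K^n\models q(\bar b)$.
\end{proof}

\subsection{Rewritings and the depth of the chase}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Call a pattern \emph{sound} if all its answers, on all databases, are certain answers. By Proposition~\ref{prop:pattern}, the union of all sound patterns returns exactly the certain answers.

Fix a skeleton with $m$ wires. The tuples $(u_1,\dots,u_m)$ that make it sound form a set closed under taking subwords. By Higman's lemma \cite{higman}, the complement of this set has finitely many minimal elements. So the set is a Boolean combination of conditions ``$v$ is a subword of $u_j$''. It is therefore a finite union of products $L_1\times\dots\times L_m$ of regular languages.

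Thus the certain answers are defined by a finite union of queries. Each of them consists of some atoms and some conditions that two variables are joined by a path of links with label in a regular language. A linear Datalog program evaluates such a query as follows. It chooses values for the variables of the skeleton and checks the atoms. Then it runs the finite automata one after another, carrying these values and the current element as arguments. Linear Datalog has data complexity in NL.
\end{proof}

For the remaining bound we use the length function theorem of Schmitz and Schnoebelen \cite[Theorem 5.3]{ss}, in the following special case. Fix a finite alphabet and a polynomial $p(x)=cx^2+x+1$ with $c\ge1$. Consider sequences of words $w_0,w_1,\dots$ with $|w_j|<p^j(t)$, where $p^j$ is the $j$-th iterate, such that no word is a subword of a later one. The maximal length $L(t)$ of such a sequence is bounded by a multiply recursive function of $t$.

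\begin{proof}[Proof of Theorem~\ref{thm:time}(b)]
Let $\bar a$ be a certain answer over $D$, and let $n$ be minimal with $D^n\models q(\bar a)$. For $j=0,\dots,n$, apply Proposition~\ref{prop:pattern} to $D^j$ and $n-j$ rounds. We get a pattern $\varphi_j$ with $D^j\models\varphi_j(\bar a)$. Cut the cycles out of the witnessing paths and delete the corresponding letters. This only strengthens $\varphi_j$, and now each wire has fewer letters than $D^j$ has elements.

Encode $\varphi_j$ by a word $w_j$. It consists of one letter naming the skeleton, followed by the wires, written over disjoint copies of the set of links. Suppose that $i<j$ and that $w_i$ is a subword of $w_j$. Then $\varphi_i$ implies $\varphi_j$, so $D^i\models\varphi_j(\bar a)$. Hence $D^{\,i+n-j}\models q(\bar a)$, which contradicts the choice of $n$.

One round of the chase increases the size at most quadratically. So $|w_j|<p^j(c|D|)$, for a constant $c$ computable from the OMQ. It follows that $n<L(c|D|)$.

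The reasoner computes $L(c|D|)$ by exhaustive search through the finitely many admissible sequences. It runs that many rounds of the chase and evaluates $q$. For a fixed OMQ this takes time elementary in $|D|+L(c|D|)$, which has a multiply recursive bound.
\end{proof}

\end{document}
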